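\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\TV}{\mathrm{TV}}
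\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title[Control and return to equilibrium for 4NLS]{Control and return to equilibrium for the biharmonic Schr\"odinger equation with a localized heat bath}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the renormalized cubic fourth order Schr\"odinger equation on the circle, focusing or defocusing, in contact with a heat bath that acts only on an arbitrary nonempty open set. The bath consists of a smooth localized damping and of the matching localized space-time white noise. We construct global solutions for almost every initial state with respect to the white noise measure, and we show that this measure is invariant. The main result is that every initial law which is absolutely continuous with respect to white noise converges to it in total variation. No smallness condition is imposed, and no rate is obtained. The proof rests on a local exact controllability theorem and a unique continuation property along trajectories of infinite mass.
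\end{abstract}
\maketitle

\section{Introduction}

\subsection{Presentation of the model}
The cubic biharmonic Schr\"odinger equation (4NLS)
\begin{equation}\label{4nls}
i\partial_tu+\partial_x^2u-\partial_x^4u=\lambda|u|^2u
\end{equation}
comes from Karpman's work \cite{Karpman} on higher order dispersion in nonlinear media. We consider it on $\T=\R/2\pi\mathbb Z$, with the normalized Lebesgue measure. The equation is Hamiltonian and conserves the mass $\|u\|_{L^2}^2$, so it has the formal statistical equilibrium $e^{-\|u\|^2_{L^2}}du$. This is the \emph{white noise measure} $\mu$, the law of $\sum_k g_ke^{ikx}$, where the $g_k$ are independent complex Gaussians with $\EE|g_k|^2=1$.

A sample of $\mu$ has infinite mass and does not even belong to $H^{-1/2}(\T)$. Below $L^2$ the nonlinearity has to be replaced by
\[
\cW(u)=\big(|u|^2-2\|u\|_{L^2}^2\big)u,
\]
see \cite{OhWang}. On solutions of finite mass this changes only a time dependent phase.

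\subsection{Setting of the problem}
Throughout the paper we fix $\lambda\in\R$ and a real function $a\in C^\infty(\T)$, $a\not\equiv0$, and we put $\omega=\{a\ne0\}$. Capistrano-Filho and Cavalcante \cite{CC} proved that adding the damping $ia^2u$ to the left side of \eqref{4nls} drives every $L^2$ solution to zero, however small $\omega$ is. Such a damping is a heat bath at temperature zero. At positive temperature the fluctuation--dissipation relation prescribes the noise that goes with it, and one arrives at
\begin{equation}\label{bath}
\begin{cases}
i\partial_tu+\partial_x^2u-\partial_x^4u+ia^2u=\lambda\cW(u)+i\sqrt2\,a\,\partial_tW,\\
u(0)=u_0.
\end{cases}
\end{equation}
Here $W=\sum_k\beta_ke^{ikx}$, with independent complex Brownian motions such that $\EE|\beta_k(t)|^2=t$. Thus $\partial_tW$ is space-time white noise. The temperature is set equal to one, since rescaling $u$ moves it into $\lambda$. Outside $\overline\omega$ there is neither friction nor noise. We address two questions.

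\medskip
\noindent\textbf{Exact control problem:} Can a force supported in $\overline\omega$ bring a nearby state exactly onto a given trajectory that is as rough as white noise?

\medskip
\noindent\textbf{Return to equilibrium problem:} If the equilibrium $\mu$ is disturbed, does the bath restore it on the whole circle as $t\to\infty$?

\subsection{Previous results}
The scheme of \cite{CC}, which combines propagation and unique continuation, goes back to Dehman, G\'erard and Lebeau \cite{DGL} and Laurent \cite{Laurent}. Recent work treats the fourth order equation on manifolds \cite{SZZ} and, for the second order equation, unique continuation under geometric control \cite{Loyola} and global control in small time \cite{NX}. All these results concern solutions of finite mass.

Below $L^2$, Oh and Wang \cite{OhWang} proved global well-posedness of the renormalized equation with quartic dispersion in $H^s$, $s>-1/3$. Oh, Tzvetkov and Wang \cite{OTW} solved it for almost every white noise datum and proved that $\mu$ is invariant. There is no bath in these papers, and they do not address convergence to $\mu$.

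For finite Hamiltonian systems coupled to reservoirs, convergence to a steady state was proved by Jak\v si\'c and Pillet \cite{JP} and by Eckmann, Pillet and Rey-Bellet \cite{EPR}. For nonlinear dispersive equations, the results we know fall into two groups. In the first group the invariant measure is a thermal equilibrium, but the bath acts on the whole domain. This is the case in \cite{LMW,CFL} for Schr\"odinger equations with a gradient dissipation, and in Tolomeo's work \cite{Tolomeo} on wave and beam equations with space-time white noise. In the second group the noise is regular in space, the solutions have finite energy, and the stationary measure is not a thermal equilibrium; see Debussche and Odasso \cite{DO}. In this second setting, Chen, Xiang, Zhang and Zhao \cite{CXZZ,CXZZ2} obtained exponential mixing with localized damping and noise, by a control approach in the line of Shirikyan \cite{Shirikyan}.

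To our knowledge, return to thermal equilibrium under a localized Langevin bath has not been proved for a nonlinear dispersive equation. The methods of the second group rely on compactness or on contraction of the high frequencies. In \eqref{bath} every Fourier mode has size one at equilibrium, and every mode carries a resonant term $|u_k|^2u_k$ that does not become small as $k\to\infty$.

\subsection{Notations and main results}
We identify a distribution on $\T$ with its Fourier coefficients $(u_k)$. We write $(\cdot,\cdot)$ for the product of $L^2(\T)=\ell^2$, $\langle z\rangle=(1+|z|^2)^{1/2}$, and $\Pi_n$ for the projection on $|k|\le n$. Let $A=\partial_x^4-\partial_x^2$, with symbol $p(k)=k^4+k^2$, and set
\[
b=\tfrac12-10^{-3},\qquad \sigma=\tfrac1{100},\qquad \rho=\tfrac{11}{20},\qquad \Lambda_k=\sqrt{\log(e+|k|)},\qquad \gamma=\widehat{a^2}(0)>0 .
\]
The phase space and its balls are
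\[
\cX=\{u:\ \|u\|_\cX=\sup_k|u_k|/\Lambda_k<\infty\},\qquad K_M=\{\|u\|_\cX\le M\}.
\]
We give them the topology of coordinatewise convergence. Then $K_M$ is compact, and $\mu(K_M)\ge1-Ce^{-M^2}$.

For a compact time interval $I$, let $\A=H^b(I)\cap C(I)$, where Sobolev spaces on $I$ carry the restriction norms. Let $X^s$ be the space of sequences $v_k\in\A$ with $\langle k\rangle^s\|v_k\|_\A\to0$, normed by the supremum. Let $Y^s$ be the analogous space of sequences of complex numbers. The square summable sequences in a space $E$ form $\ell^2E$. Forcing terms are measured by $\|w\|_\cZ=\sup_k[w_k]_k$, where
\[
[w]_k=\Lambda_k^{-1}\|w\|_\A+\inf_{w=w^1+w^2}\Big\{\Lambda_k^{-1}\big(\|w^1\|_{L^\infty}+\|\partial_tw^1\|_{L^2}\big)+\Lambda_k\|w^2\|_{L^2}\Big\}.
\]

In the variable $v=e^{itA}u$, the nonlinearity $\cW$ becomes $\cN(v)-\cC(v)$ and multiplication by $a^2$ becomes $\gamma+\cD$. Here $\cN(v)=\cN(v,v,v)$ and
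\begin{gather*}
\cN(f,g,h)_k=\sum_{j,l\ne0}e^{i\Phi t}f_{k+j}\,\overline{g_{k+j+l}}\,h_{k+l},\qquad \cC(v)_k=|v_k|^2v_k,\\
(\cD v)_k=\sum_{m\ne k}\widehat{a^2}(k-m)e^{i(p(k)-p(m))t}v_m ,
\end{gather*}
with $\Phi=p(k)-p(k+j)+p(k+j+l)-p(k+l)$. Put
\[
\cR(v)=-\gamma v+i\lambda\cC(v),\qquad \cK(v)=-\cD v-i\lambda\cN(v),
\]
and let $\cI$ denote integration in time from the left end of $I$. Then \eqref{bath} reads
\begin{equation}\label{int}
v=w+\cI\big(\cR(v)+\cK(v)\big),
\end{equation}
where
\[
w=u_0+z,\qquad z_k(t)=\sqrt2\int_0^te^{ip(k)s}\,d(aW)_k(s).
\]
Integration by parts defines $z$ for every path $W\in C([0,\infty);H^{-1}(\T))$ with $W(0)=0$. We call $W$ \emph{admissible} if $\|z\|_{\cZ}<\infty$ on every compact interval. The zero path and almost every Wiener path are admissible (Lemma \ref{noise}). Adding $\cI\eta$ with $\eta\in L^2_tL^2_x$ preserves admissibility. A \emph{solution} on $I$ is a function $u=e^{-itA}v$ such that $v\in X^{-\sigma}$, $\sup_I\|v(t)\|_\cX<\infty$, and \eqref{int} holds.

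Our answer to the first question is the following.

\begin{theorem}\label{control}
Let $W$ be admissible and let $u$ be a solution of \eqref{bath} on $[0,T]$ such that
\begin{equation}\label{N}
u(t)|_\omega\ne0\quad\text{for almost every }t\in(0,T).
\end{equation}
There are $\epsilon,C>0$ such that, for every $h$ with $\|h\|_{Y^\rho}\le\epsilon$, one can find $\eta\in L^2((0,T)\times\T)$, $\|\eta\|_{L^2}\le C\|h\|_{Y^\rho}$, with the following property. The solution $\tilde u$ with initial state $u(0)+h$ and with $\partial_tW+\eta$ in place of $\partial_tW$ exists on $[0,T]$, and $\tilde u(T)=u(T)$.

For almost every Wiener path $W$, condition \eqref{N} holds for every solution.
\end{theorem}

The next theorem constructs the dynamics. It also identifies it with the limit of the Galerkin systems
\begin{equation}\label{gal}
du^n=\big(-iAu^n-i\lambda\Pi_n\cW(u^n)-\Pi_na^2u^n\big)dt+\sqrt2\,\Pi_na\,dW,\qquad u^n(0)=\Pi_nu_0 .
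\end{equation}

\begin{theorem}\label{gwp}
For every $u_0\in\cX$ and every admissible $W$, problem \eqref{bath} has a unique maximal solution. Suppose that $W$ is the Wiener process and that $u_0$ is independent of it, with law $\mu$. Then the solution is almost surely global, $u(t)$ has law $\mu$ for all $t\ge0$, and $u^n\to u$ in probability in $C([0,T];H^{-1}(\T))$ for every $T$.
\end{theorem}

Let $P_t(u_0,\cdot)$ be the law of $u(t)$, where the solution is sent to a cemetery point once it ceases to exist. Functions on $\cX$ are extended by zero to that point. We write $\|\nu-\nu'\|_\TV=\sup_E|\nu(E)-\nu'(E)|$. The main result of the paper answers the second question.

\begin{theorem}\label{main}
For every $\lambda\in\R$ and every real $a\in C^\infty(\T)$, $a\not\equiv0$,
\begin{equation}\label{mix}
\lim_{t\to\infty}\ \sup_{|F|\le1}\Big\|P_tF-\int F\,d\mu\Big\|_{L^2(\mu)}=0,
\end{equation}
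where the supremum is over real Borel functions. In particular, if $u_0$ is independent of $W$ and its law is absolutely continuous with respect to $\mu$, then the solution of \eqref{bath} is almost surely global and
\[
\lim_{t\to\infty}\|\operatorname{Law}(u(t))-\mu\|_\TV=0 .
\]
\end{theorem}

Thus the stationary solution is strongly mixing in the sense of Rosenblatt, and hence ergodic. The set $\omega$ may be arbitrarily small, the damping arbitrarily weak and the nonlinearity arbitrarily strong. We obtain no rate of convergence. We also make no claim about global existence or convergence for initial laws singular to $\mu$, such as a prescribed smooth state.

We now indicate how the proofs go. The fourth order dispersion makes $\cK$ smoothing, even on data as rough as white noise. The resonant term $\cR$ is not smoothing, and we use the control to cancel it in the equation for the difference of two solutions. A localized force can do this because $e^{itA}a^2e^{-itA}$ equals $\gamma$ up to a smoothing operator. The remaining control problem is of Fredholm type, and its cokernel is trivial by the following unique continuation property. Primes denote real differentials.

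\begin{proposition}\label{ucp}
Let $v\in X^{-\sigma}$ on $[0,T]$ and assume that $u=e^{-itA}v$ satisfies \eqref{N}. Let $\varphi\in\ell^2H^{1/2}(0,T)$ solve
\begin{equation}\label{lin}
i\partial_t\varphi=\lambda\big(\cN'(v)-\cC'(v)\big)\varphi .
\end{equation}
If $\phi=e^{-itA}\varphi$ vanishes on $(0,T)\times\omega$, then $\phi=0$.
\end{proposition}

We then absorb the controls into the noise. This shows that the transition laws from $u_0$ and $u_0+h$ overlap when $\sum_k\langle u_{0,k}\rangle^2|h_k|^2$ is small. The Gaussian measure satisfies a Poincar\'e inequality with exactly this weight, and \eqref{mix} follows.

The idea of comparing transition laws along regular directions and then using the structure of the Gaussian measure is taken from \cite{Tolomeo}. Turning an anticipating control into a coupling follows \cite{Shirikyan}. The last step is a weak Poincar\'e inequality, in the spirit of \cite{Aida,RW}.

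Section \ref{s2} contains the basic estimates, and Section \ref{s3} the proof of Theorem \ref{gwp}. Theorem \ref{control} is deduced from Proposition \ref{ucp} in Section \ref{s4}, and that proposition is proved in Section \ref{s5}. Section \ref{s6} passes from controls to transition laws, and Section \ref{s7} proves Theorem \ref{main}.

\section{Linear and trilinear estimates}\label{s2}

Let $I$ have length $T\le1$. We use the following standard facts, with constants independent of $I$; see \cite[Section 2.6]{Tao}. Since $0<b<1/2$, extension by zero is bounded on $H^{\pm b}$, and we apply it without mention. Functions of bounded variation belong to $H^b(I)$. The space $\A$ is a separable algebra. Finally, for some $\kappa>0$,
\begin{equation}\label{duh}
\|\cI f\|_{H^{1-b}}\le C\|f\|_{H^{-b}},\qquad \|\cI f\|_\A\le CT^\kappa\|f\|_{H^{-b}} .
\end{equation}

\subsection{Trilinear and smoothing estimates}
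Write $N=\max(|k|,|j|,|l|)$. For $j,l\ne0$,
\begin{equation}\label{Phi}
\Phi=jl\big(3(2k+j+l)^2+j^2+l^2+2\big),\qquad\text{so that}\qquad |\Phi|\sim|jl|N^2 .
\end{equation}
The factor $N^2$ is due to the fourth order dispersion.

\begin{lemma}\label{tri}
For each $k$,
\[
\|\cN(f,g,h)_k\|_{H^{-b}}^2\le C\sum_{j,l\ne0}\frac{\|f_{k+j}\|_{H^b}^2\|g_{k+j+l}\|_{H^b}^2\|h_{k+l}\|_{H^b}^2}{|jl|\,N^{9/10}} .
\]
The same holds, on $I$ or on $\R$, if $(j,l)$ is restricted on both sides to any set. In particular the series converges unconditionally when the right side is finite.
\end{lemma}

\begin{proof}
Let $\varepsilon=1/2-b$. Consider the terms with $N_1\le N<2N_1$ and $L\le|\Phi|<2L$, for dyadic $N_1$ and $L\le CN_1^4$. Test against $\psi$ with $\|\psi\|_{H^b(\R)}=1$. Split each of the four functions of time at the frequency $L/10$. The product of the four low parts contributes nothing. We are left with four sums, and in each of them one specified factor is replaced by its high part. The $L^2$ norm of that part is at most $CL^{-b}$ times the $H^b$ norm.

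Fix the index of the high factor, or fix $j$ if the high factor is $\psi$. One integer parameter $n$ remains, and it takes $O(N_1)$ values. By \eqref{Phi}, $\Phi=\Phi_n$ is a nonconstant polynomial in $n$ of degree at most four, so it takes each integer value at most four times. Let $G_n$ be the product of the other three factors. Recall that $H^b\cdot H^b\cdot H^b\subset H^{1/2-3\varepsilon}$. The Cauchy--Schwarz inequality on the Fourier side gives
\[
\Big\|\sum_ne^{i\Phi_nt}G_n\Big\|_{L^2}^2\le\sup_\nu\sum_n\langle\nu-\Phi_n\rangle^{-1+6\varepsilon}\sum_n\|G_n\|^2_{H^{1/2-3\varepsilon}}\le CN_1^{6\varepsilon}\sum_n\|G_n\|^2_{H^{1/2-3\varepsilon}} .
\]
Now apply the Cauchy--Schwarz inequality in the fixed index. Our terms contribute at most
\[
CL^{-b}N_1^{\frac12+3\varepsilon}\Big(\sum\|f\|^2\|g\|^2\|h\|^2\Big)^{1/2}\le CN_1^{-\frac12+7\varepsilon}\Big(\sum\frac{\|f\|^2\|g\|^2\|h\|^2}{|jl|}\Big)^{1/2},
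\]
where indices are omitted. Since $1/2-7\varepsilon>9/20$, we can sum over $L$ and $N_1$.
\end{proof}

We call a real-linear operator $\cT$ \emph{smoothing with constant $K$} if
\begin{equation}\label{sm}
\|(\cT f)_k\|_{H^{-b}}^2\le K^2\sum_m\frac{\|f_m\|_\A^2}{\langle k-m\rangle(\langle k\rangle+\langle m\rangle)^{4/5}}\qquad\text{for all }k .
\end{equation}

\begin{lemma}\label{smooth}
\begin{itemize}
\item[(i)] If two arguments of $\cN$ are fixed in the unit ball of $X^{-\sigma}$, then $\cN$ is smoothing in the third one. The terms with $N\ge N_0$ define an operator $\ell^2H^b\to\ell^2H^{-b}$ of norm at most $CN_0^{-2/5}$.
\item[(ii)] The operator $\cD$ is smoothing. So are its compositions, on either side, with $f_k\mapsto c_kf_k+d_k\overline{f_k}$, if $\|c_k\|_\A+\|d_k\|_\A\le C\langle k\rangle^{2\sigma}$. When $c_k,d_k$ are constants, the norm of $H^b$ suffices on the right of \eqref{sm}.
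\item[(iii)] If $\cT$ is smoothing with constant $K$ and $-\sigma\le s\le\rho$, then
\[
\|\cI\cT f\|_{X^{s+1/3}}\le CKT^\kappa\|f\|_{X^s},\qquad \|\langle k\rangle^{1/3}\cI\cT f\|_{\ell^2\A}\le CKT^\kappa\|f\|_{\ell^2\A} .
\]
Moreover, $\cT$ maps $\ell^2\A$ boundedly into $\ell^2H^{-b}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) In Lemma \ref{tri} the two fixed arguments cost $CN^{4\sigma}$, which leaves the weight $|jl|^{-1}N^{-0.86}$. Fix the index $m$ of the third argument, that is, fix one of $j$, $l$, $j+l$ to be $m-k$. Summing over the remaining index gives \eqref{sm}. For the second assertion, $m,j,l$ determine $k$, and the sum of the weight over $j,l$ with $N\ge N_0$ is at most $CN_0^{-4/5}$.

(ii) We have $\|e^{i\theta t}f\|_{H^{-b}}\le C\langle\theta\rangle^{-b}\|f\|_{H^b}$ and
\begin{equation}\label{gap}
|p(k)-p(m)|\ge\max(|k|,|m|)^3\qquad(m\ne\pm k).
\end{equation}
The coefficients of $a^2$ decay rapidly, which also takes care of $m=-k$. So the $(k,m)$ entry of $\cD$ maps $H^b$ to $H^{-b}$ with norm at most $C\langle k-m\rangle^{-2}(\langle k\rangle+\langle m\rangle)^{-1}$. Now use the algebra property and the Cauchy--Schwarz inequality.

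(iii) If $\|f_m\|_\A\le\langle m\rangle^{-s}$, the sum in \eqref{sm} is at most $C\Lambda_k^2\langle k\rangle^{-4/5-\min(2s,1)}$, which is $o(\langle k\rangle^{-2s-2/3})$. Also, the kernel in \eqref{sm} times $\langle k\rangle^{2/3}$ is summable in $k$, uniformly in $m$. We conclude by \eqref{duh}.
\end{proof}

Besides $\cK$, we shall use the map
\begin{equation}\label{B}
\cB(v)=\cK(v)-\gamma^{-1}\cD\cR(v)=-i\lambda\big(\cN(v)+\gamma^{-1}\cD\cC(v)\big).
\end{equation}
By Lemma \ref{smooth}, each of $\cK(v)-\cK(\tilde v)$ and $\cB(v)-\cB(\tilde v)$ is a smoothing operator applied to $v-\tilde v$, with constant $C(1+\|v\|_{X^{-\sigma}}+\|\tilde v\|_{X^{-\sigma}})^2$.

\subsection{Auxiliary lemmas}
As in \cite{TT,OTW}, the resonant term is not treated as a perturbation. For a scalar $w\in C(I)$, let $\cS w$ denote the solution of
\[
v=w+\cI(-\gamma v+i\lambda|v|^2v).
\]

\begin{lemma}\label{ode}
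There is $c>0$ such that, if $M\ge1$, $T\le cM^{-4}$ and $[w]_k,[\tilde w]_k\le M$, then $\cS w$ exists on $I$ and
\[
\|\cS w\|_{L^\infty}\le6M\Lambda_k,\quad \|\cS w\|_\A\le CM^3\Lambda_k^3,\quad \|\cS w-\cS\tilde w\|_\A\le CM^2\langle k\rangle^{\sigma/2}\|w-\tilde w\|_\A .
\]
\end{lemma}

\begin{proof}
Choose $w=w^1+w^2$ so that the expression under the infimum in $[w]_k$ is at most $2M$. Then $|w^2|\le3M\Lambda_k$. The function $r=v-w^2$ satisfies
\[
\partial_tr=\partial_tw^1+(-\gamma+i\lambda|v|^2)(r+w^2).
\]
The coefficient of $r$ has negative real part. So, as long as $|v|\le10M\Lambda_k$,
\[
|r|\le2M\Lambda_k+CM^2\Lambda_k^2\sqrt T\,\|w^2\|_{L^2}\le2M\Lambda_k+C\sqrt TM^3\Lambda_k\le3M\Lambda_k .
\]
A continuity argument gives existence and the first bound, and the equation gives the second. By Gronwall's lemma,
\[
\|\cS w-\cS\tilde w\|_{L^\infty}\le e^{CTM^2\Lambda_k^2}\|w-\tilde w\|_{L^\infty}\le C\langle k\rangle^{\sigma/4}\|w-\tilde w\|_{L^\infty}.
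\]
Inserting this in the equation costs a factor $CM^2\Lambda_k^2$ and gives the third bound.
\end{proof}

\begin{lemma}\label{noise}
If $W$ is the Wiener process, then on any compact interval $\PP(\|z\|_\cZ>M)\le Ce^{-cM^2}$, with constants depending on the interval.
\end{lemma}

\begin{proof}
Each $z_k$ is a complex Brownian motion with $\EE|z_k(t)|^2=2\gamma t$. Let $z_k^1$ be its piecewise linear interpolation with mesh comparable to $\Lambda_k^{-2}$, and let $z_k^2=z_k-z_k^1$. Then $\EE\|\partial_tz_k^1\|_{L^2}^2\le C\Lambda_k^2$ and $\EE\|z_k^2\|_{L^2}^2\le C\Lambda_k^{-2}$. For a path $q\in H^1$, the same splitting satisfies $\|\partial_tq^1\|_{L^2}\le\|\partial_tq\|_{L^2}$ and $\|q^2\|_{L^2}\le C\Lambda_k^{-2}\|\partial_tq\|_{L^2}$.

Thus $[z_k]_k$ is dominated by a seminorm of $z_k$ which has bounded mean and has Lipschitz constant $C/\Lambda_k$ in Cameron--Martin directions. Gaussian concentration gives $\PP([z_k]_k>M)\le(e+|k|)^{-cM^2}$ for large $M$. It remains to sum over $k$.
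\end{proof}

\section{Well-posedness for 4NLS with a heat bath}\label{s3}

\begin{proposition}\label{lwp}
There are $c,C>0$ such that, if $M\ge1$, $T\le cM^{-C}$ and $\|w\|_\cZ\le M$, then \eqref{int} has a unique solution on $I$. It has the form $v_k=\cS(w_k+y_k)$ with $\|y\|_{X^{1/4}}\le1$, and
\[
\sup_I\|v(t)\|_\cX\le CM,\qquad\|v\|_{X^{-\sigma}}\le CM^3 .
\]
Two such solutions satisfy
\begin{equation}\label{lip}
\|v-\tilde v\|_{X^{-\sigma}}\le CM^2\|w-\tilde w\|_{X^{-\sigma/2}} .
\end{equation}
The same holds with $\Pi_n\cK$ in place of $\cK$. If $\|w^n\|_\cZ\le M$ and $w^n\to w$ in $X^{-\sigma/2}$, then the solutions of these truncated equations converge to $v$ in $X^{-\sigma}$.
\end{proposition}

\begin{proof}
For $y$ in the unit ball of $X^{1/4}$ we have $\|w+y\|_\cZ\le CM$. Put $v=(\cS(w_k+y_k))_k$ and $\Gamma y=\cI\cK(v)$. Lemmas \ref{ode} and \ref{smooth} give the stated bounds on $v$, together with
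\begin{gather*}
\|v-\tilde v\|_{X^{-\sigma}}\le CM^2\big(\|w-\tilde w\|_{X^{-\sigma/2}}+\|y-\tilde y\|_{X^{1/4}}\big),\\
\|\Gamma y\|_{X^{1/4}}\le CT^\kappa M^9,\qquad \|\cI\cK(v)-\cI\cK(\tilde v)\|_{X^{1/4}}\le CT^\kappa M^6\|v-\tilde v\|_{X^{-\sigma}} .
\end{gather*}
So $\Gamma$ is a contraction for small $T$, and \eqref{lip} follows. The truncation only adds the error $\|(1-\Pi_n)y\|_{X^{1/4}}$, which tends to zero.

For any solution $v$, the function $y=\cI\cK(v)$ lies in the unit ball on a short initial interval, and there it must be the fixed point. We can restart at any time $t_1$ with the forcing $v(t_1)+w-w(t_1)$, which lies in $\cZ$. This proves uniqueness.
\end{proof}

Note that a sequence which is bounded in $\cX$ and converges coordinatewise also converges in $Y^{-\sigma/2}$. So \eqref{lip} gives continuity with respect to $u_0\in K_M$.

\begin{proof}[Proof of Theorem \ref{gwp}]
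Proposition \ref{lwp} gives the maximal solution, as a measurable and nonanticipating function of $(u_0,W)$. Uniqueness and the independence of the increments of $W$ show that $(P_t)$ is a Markov semigroup.

For the remaining assertions we use Bourgain's argument \cite{Bourgain}. Itô's formula for the mass shows that \eqref{gal} does not explode. Its Hamiltonian vector field is divergence free and preserves the mass. The other terms form an Ornstein--Uhlenbeck generator that is symmetric for the law of $\Pi_nu_0$. Hence $u^n(t)$ has this law for all $t$. In the variable $v$, system \eqref{gal} is \eqref{int} with $\Pi_nw$ and $\Pi_n\cK$.

Fix $T$ and a large $M$. Divide $[0,T]$ by points $t_i$ into $O(M^C)$ intervals, on each of which Proposition \ref{lwp} applies to forcings of size $CM$. Let $E_n$ be the event that $\|z\|_\cZ\le M$ on $[0,T]$ and $u^n(t_i)\in K_M$ for all $i$. By stationarity and Lemma \ref{noise},
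\[
\PP(E_n)\ge1-CM^Ce^{-cM^2},
\]
and the same bound holds for $\PP(\limsup_nE_n)$.

Take a sample in $\limsup_nE_n$, and let $n\to\infty$ along the indices for which $E_n$ occurs. Suppose that $u$ exists up to time $t_i$ and that $u^n(t_i)\to u(t_i)$ coordinatewise. Then $u(t_i)\in K_M$, and Proposition \ref{lwp} gives existence and convergence up to $t_{i+1}$. By induction, $u$ exists on $[0,T]$, and $u^n\to u$ in $C([0,T];H^{-1})$ along these indices. Letting $M\to\infty$ gives almost sure existence and convergence in probability. Therefore $u(t)$ has law $\mu$.
\end{proof}

\begin{lemma}\label{nonvan}
For almost every Wiener path, every solution of \eqref{bath} satisfies \eqref{N}.
\end{lemma}

\begin{proof}
Fix a real $\chi\in C_c^\infty(\omega)$, $\chi\ne0$. Then $B=\sqrt2\,(W,a\chi)$ is a nondegenerate complex Brownian motion. By \eqref{int}, \eqref{duh} and integration by parts in $z_k$, the function $u_k-\sqrt2(aW)_k$ lies in $H^{1-b}$, with norm at most polynomial in $k$. Hence $(u(t),\chi)=B(t)+q(t)$ with $q\in H^{1-b}$.

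Set $\xi_n(t)=2^{n/2}(B(t+2^{-n})-B(t))$. Since $1-b>1/2$, the corresponding quotients of $q$ tend to zero in $L^2$. So if $(u(t),\chi)$ vanishes on a set $E$ of positive measure, then $\xi_n\to0$ in measure on $E$. Here we use that $|E\setminus(E-2^{-n})|\to0$.

On the other hand, $\min(1,|\xi_n|)$ has a constant mean $c>0$, and its integral over a fixed interval has variance $O(2^{-n})$. By the Borel--Cantelli lemma applied to rational intervals, almost surely $\min(1,|\xi_n|)\to c$ weakly in $L^2_{\rm loc}$. On this event, which does not depend on $u$, no such set $E$ exists.
\end{proof}

\section{Local controllability}\label{s4}

We look for controls of the form
\begin{equation}\label{eta}
\eta=\eta_f=(\sqrt2\gamma)^{-1}a\,e^{-itA}f,\qquad f\in\ell^2L^2 .
\end{equation}
Such a control adds $\cI\cG f$ to the right side of \eqref{int}, where
\[
\cG=1+\gamma^{-1}\cD=\gamma^{-1}e^{itA}a^2e^{-itA}.
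\]
Let $v$ be a solution of \eqref{int}, and choose
\begin{equation}\label{feed}
f=g-\cR(v+\delta)+\cR(v).
\end{equation}
By \eqref{B}, the function $v+\delta$ solves the controlled equation with initial state $u_0+h$ if and only if
\begin{equation}\label{diff}
\delta=h+\cI\big(\cB(v+\delta)-\cB(v)+\cG g\big).
\end{equation}
The nonlinear terms in \eqref{diff} are all smoothing.

\begin{proposition}\label{ift}
Let $I=[0,T]$ and let $v^0\in X^{-\sigma}$ be such that $e^{-itA}v^0$ satisfies \eqref{N}. Assume that $T$ is small enough in terms of $\|v^0\|_{X^{-\sigma}}$. Then there are $r,C>0$ and a map $(v,h)\mapsto(\delta,g)\in X^\rho\times X^\rho$, defined for $\|v-v^0\|_{X^{-\sigma}}\le r$ and $\|h\|_{Y^\rho}\le r$, such that \eqref{diff} holds and $\delta(T)=0$. The function $f=f(v,h)$ in \eqref{feed} satisfies
\begin{equation}\label{fest}
\begin{aligned}
\|f(v,h)\|_{X^{\rho-2\sigma}}&\le C\|h\|_{Y^\rho},\\
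\|f(v,h)-f(\tilde v,h)\|_{X^{\rho-2\sigma}}&\le C\|h\|_{Y^\rho}\|v-\tilde v\|_{X^{-\sigma}} .
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
All spaces are regarded as real, and the differentials $\cN'$, $\cC'$ are taken at $v^0$. Let
\[
\cL=\cB'(v^0)=-i\lambda(\cN'+\gamma^{-1}\cD\cC').
\]
By Lemma \ref{smooth}, $1-\cI\cL$ is invertible on $X^\rho$ and on $\ell^2\A$ for small $T$. Define
\[
\cE g=\big[(1-\cI\cL)^{-1}\cI\cG g\big](T).
\]
We show that $\cE:X^\rho\to Y^\rho$ has a bounded right inverse, by the compactness--uniqueness method of \cite{BLR}.

\smallskip
\noindent\textit{Step 1. Fredholm property.} Let $\cE_0$ be the restriction of $\cE$ to functions $g$ independent of time. By Lemma \ref{smooth}, the operator $g\mapsto\cE_0g-Tg$ gains $1/3$ of a derivative, both on $Y^\rho$ and on $\ell^2$. So $\cE_0$ is Fredholm of index zero on both spaces.

Since $\rho>1/2$, $Y^\rho$ is a dense subspace of $\ell^2$. Therefore the kernel on $Y^\rho$ is contained in the kernel on $\ell^2$, and the annihilator of the range in $\ell^2$ is contained in the annihilator of the range in $(Y^\rho)^*$. Both indices are zero, so both inclusions are equalities.

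It follows that $\cE(X^\rho)$ is closed and has finite codimension in $Y^\rho$. Moreover, a functional that annihilates it has the form $\re(\cdot,\psi_T)$ with $\psi_T\in\ell^2$.

\smallskip
\noindent\textit{Step 2. Surjectivity.} The operators $\cD$, $\cN'$ and $\cC'$ are symmetric for $\re\int_I(\cdot,\cdot)\,dt$, the last two being Hessians of real functions. Hence the adjoint of $\cL$ is
\[
\cL^*\psi=\lambda(\cN'+\gamma^{-1}\cC'\cD)(i\psi),
\]
which is again smoothing. Solve $-\partial_t\psi=\cL^*\psi$, $\psi(T)=\psi_T$, by contraction in $\ell^2\A$. By \eqref{duh}, $\psi\in\ell^2H^{1-b}$. Integration by parts in each mode is then legitimate, and it gives
\[
0=\re(\cE g,\psi_T)=\re\int_0^T(g,\cG\psi)\,dt\qquad\text{for all }g\in X^\rho .
\]
So $\cG\psi=0$. This says that $e^{-itA}\psi$ vanishes on $(0,T)\times\omega$, and also that $\cD\psi=-\gamma\psi$. By the latter identity, $\varphi=i\psi$ solves \eqref{lin}. Proposition \ref{ucp} gives $\psi=0$, hence $\psi_T=0$.

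Thus $\cE$ is onto. Since $\cE_0$ is Fredholm, $\cE$ has a bounded right inverse $\mathcal J$.

\smallskip
\noindent\textit{Step 3. The nonlinear problem.} Put $g=\mathcal Jq$. By Lemma \ref{smooth},
\[
(\delta,q;v,h)\longmapsto\big(\delta-h-\cI(\cB(v+\delta)-\cB(v)+\cG\mathcal Jq),\ \delta(T)\big)
\]
is a continuous polynomial map from $X^\rho\times Y^\rho\times X^{-\sigma}\times Y^\rho$ to $X^\rho\times Y^\rho$. It vanishes at $(0,0;v,0)$ for every $v$. Its differential in $(\delta,q)$ at $(0,0;v^0,0)$ is invertible. The implicit function theorem gives a smooth solution $(\delta,q)$ of $(v,h)$, which vanishes for $h=0$.

By the algebra property, \eqref{feed} defines a smooth map $f(v,h)$ with values in $X^{\rho-2\sigma}$, and $f(v,0)=0$. Its first two derivatives are bounded near $(v^0,0)$, which gives \eqref{fest}.
\end{proof}

\subsection{Proof of Theorem \ref{control}}
Apply Proposition \ref{ift} with $v^0=v=e^{itA}u$ on a short interval $[0,T']\subset[0,T]$. Since $\rho-2\sigma>1/2$, we have $X^{\rho-2\sigma}\subset\ell^2L^2$, and \eqref{eta} is a control of the required size. The controlled solution is $e^{-itA}(v+\delta)$, and it equals $u$ at time $T'$. Take $\eta=0$ afterwards. The last assertion of the theorem is Lemma \ref{nonvan}. \qed

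\section{Propagation of regularity and unique continuation}\label{s5}

In this section $\phi=e^{-itA}\varphi$, and likewise for other pairs of functions. We denote by $\hat\varphi_k(\nu)$ the Fourier transform in time. We may assume $T\le1$, because Proposition \ref{ucp} is local in time. The function $v$ is fixed and extended by zero. Let $\cH$ be the space of functions on $\R\times\T$ with
\[
\|\phi\|_\cH^2=\sum_k\int(\langle k\rangle^3+|\nu|)\,|\hat\varphi_k(\nu)|^2\,d\nu<\infty .
\]
Since $|p(k)-p(m)|\le C\langle k-m\rangle^4\langle m\rangle^3$, multiplication by a function in $C_c^\infty(\R\times\T)$ is bounded on $\cH$.

\subsection{Propagation of regularity}
\begin{lemma}\label{prop}
If $\varphi\in\ell^2H^{1/2}(\R)$ and $\phi=0$ on $\R\times\omega$, then $\phi\in\cH$.
\end{lemma}

\begin{proof}
We have $\gamma\varphi_k=-(\cD\varphi)_k$. Let $k\ne0$, and project this identity on the time frequencies $|\nu|\le|k|^3/2$. By \eqref{gap}, a term with $m\ne-k$ then involves only the frequencies of $\varphi_m$ of size at least $|k|^3/2$. The term $m=-k$ has a rapidly decaying coefficient. Adding the high frequencies of $\varphi_k$ itself, we get
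\[
|k|^{3/2}\|\varphi_k\|_{L^2}\le C\Big(\|\varphi_k\|_{H^{1/2}}+\|\varphi_{-k}\|_{L^2}+\sum_m|\widehat{a^2}(k-m)|\,\|\varphi_m\|_{H^{1/2}}\Big).
\]
The right side is square summable.
\end{proof}

Equation \eqref{lin} contains a nonlocal term, which comes from the renormalization. To separate it, define
\begin{equation}\label{M}
\cM\phi=e^{-itA}\big(\cN'(v)-\cC'(v)\big)\varphi+4\re(\phi,u)\,u .
\end{equation}
We have $|u_k(t)|\le C\langle k\rangle^\sigma$. So the term with $\cC'$ and the last term define forms bounded by $C\|\phi\|_{L^2H^1}\|\tilde\phi\|_{L^2H^1}$. Together with Lemma \ref{smooth}(i), this shows that $\cM:\cH\to\cH^*$ is bounded and depends continuously on $v\in X^{-\sigma}$.

If $v$ has finitely many nonzero modes, differentiating $\cW$ gives
\[
\cM\phi=2\big(|u|^2-\|u\|_{L^2}^2\big)\phi+u^2\bar\phi .
\]
Such $v$ are dense in $X^{-\sigma}$. Hence, for every $v$, \emph{the operator $\cM$ commutes with multiplication by real functions in $C_c^\infty(\R\times\T)$}.

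\subsection{A Carleman estimate}
We use Bourgain-type norms adapted to the conjugated operator, an idea due to Haberman and Tataru \cite{HT} in the elliptic case. Let $\tau\to\infty$ through the values for which $\tau_0=(\tau^2-1/2)^{1/2}\in\mathbb N+1/2$. Put
\begin{gather*}
Q_\tau=\{(k,\nu):\ |k|\le2\tau,\ |\nu|\le100\tau^4\},\qquad \mathfrak m=\tau^3+|k|^3+|\nu|\mathbf 1_{Q_\tau^c},\\
\|\phi\|_\tau^2=\sum_k\int\mathfrak m\,|\hat\varphi_k|^2\,d\nu .
\end{gather*}
For fixed $\tau$ this is an equivalent norm on $\cH$. The dual norm $\|\cdot\|_{\tau,*}$ has the weight $\mathfrak m^{-1}$. Let $L_\tau=i\partial_t-p(-i\partial_x+i\tau)$.

\begin{lemma}\label{carl}
If $\phi\in\cH$ vanishes on $\R\times\omega$, then $\|\phi\|_\tau\le C\|L_\tau\phi\|_{\tau,*}$ for all large $\tau$.
\end{lemma}

\begin{proof}
The operator $L_\tau$ multiplies $\hat\varphi_k(\nu)$ by
\[
\ell_\tau=-\nu+6k^2\tau^2-\tau^4+\tau^2-4ik\tau(k^2-\tau_0^2).
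\]
Let $k\ne0$. Both $|k|$ and $\big||k|-\tau_0\big|$ are at least $1/2$, and their sum is at least $\max(|k|,\tau_0)$. Hence $|\im\ell_\tau|\ge c\tau(|k|+\tau)^2$.

If $|k|>2\tau$, then $|\im\ell_\tau|\ge c\tau|k|^3\ge c'|\nu+\re\ell_\tau|$, so $|\ell_\tau|\ge c|\nu|$ as well. If $|k|\le2\tau$ and $|\nu|>100\tau^4$, then $|\re\ell_\tau|\ge|\nu|/2$. Altogether, $|\ell_\tau|\ge c\,\mathfrak m$ except when $k=0$ and $|\nu|\le100\tau^4$.

The exceptional part contributes at most $C\tau^3\|\phi_0\|_{L^2}^2$ to $\|\phi\|_\tau^2$. Since $\phi$ vanishes on $\omega$, we have $\|\phi_0\|^2_{L^2}\le C\sum_{k\ne0}\|\phi_k\|_{L^2}^2$. So this part is controlled by the others.
\end{proof}

\begin{lemma}\label{pot}
There is $C=C(v)$ such that $\|\cM\phi\|_{\tau,*}\le C\tau^{-1/20}\|\phi\|_\tau$ for all $\phi\in\cH$ and all large $\tau$.
\end{lemma}

\begin{proof}
Let $\|\phi\|_\tau=\|\tilde\phi\|_\tau=1$, and pair $\cM\phi$ with $\tilde\phi$. Both functions have norm at most $\tau^{-3/2}$ in $L^2L^2$ and at most $C\tau^{-1/2}$ in $L^2H^1$. So the term with $\cC'$ and the last term in \eqref{M} contribute $O(\tau^{-1})$.

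It remains to treat $\cN'(v)$. Put $N_0=\tau^{7/5}$. The terms with $N<N_0$ are bounded, with absolute values and Young's inequality, by
\[
CN_0^{2+2\sigma}\tau^{-3}\le C\tau^{-1/10}.
\]
For the terms with $N\ge N_0$, split $\varphi=\varphi^{\rm in}+\varphi^{\rm out}$ according to whether $(k,\nu)\in Q_\tau$, and do the same for $\tilde\varphi$. The outer parts are $O(1)$ in $\ell^2H^b$. The inner parts are $O(\tau^{4b-3/2})=O(\tau^{1/2})$ in that space. By Lemma \ref{smooth}(i), the three pairings that involve an outer part are at most
\[
CN_0^{-2/5}\tau^{1/2}=C\tau^{-3/50}.
\]

In the last pairing, fix the indices $|m|,|k|\le2\tau$ of $\varphi^{\rm in}$ and $\tilde\varphi^{\rm in}$. The product of these two factors has time frequencies $O(\tau^4)$. By Bernstein's inequality, its $L^2$ norm is at most $C\tau^2\|\varphi_m\|_{L^2}\|\tilde\varphi_k\|_{L^2}$.

Since $N\ge N_0>|k|$, we have $N=\max(|j|,|l|)$. So \eqref{Phi} gives $|\Phi|\ge cN^3$, which is much larger than $\tau^4$. Therefore only the frequencies of size at least $c'N^3$ in the product of the two factors $v$ matter. These have $L^2$ norm at most $CN^{2\sigma-3b}$.

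One summation index remains, and $1+2\sigma-3b<-2/5$. Summing over that index, and then over $k$ and $m$, gives at most
\[
CN_0^{-2/5}\,\tau^2\cdot\tau\,\|\phi\|_{L^2L^2}\|\tilde\phi\|_{L^2L^2}\le CN_0^{-2/5}. \qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{ucp}}
Let $\theta\in C_c^\infty(0,T)$ be real. By Lemma \ref{prop}, $\theta\phi\in\cH$. In particular $c(t)=\re(\phi(t),u(t))$ is locally square integrable. By \eqref{lin} and \eqref{M},
\[
(i\partial_t-A)(\theta\phi)=\lambda\cM(\theta\phi)-4\lambda\theta c\,u+i\theta'\phi .
\]
Because $\cM$ commutes with cutoff functions, $\cM(\theta\phi)$ vanishes on $(0,T)\times\omega$. So do the left side and the last term. Hence $\lambda\theta c\,u=0$ there, and \eqref{N} gives $\lambda c=0$ almost everywhere. The nonlocal term therefore drops out.

After a translation, $\phi$ is supported in $\alpha\le x\le2\pi-\alpha$ for some $\alpha>0$. Fix $t_0\in(0,T)$, and choose $\theta=1$ for $|t-t_0|\le d$, with $d>0$ small. Set
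\[
\Psi=x-2\pi d^{-2}(t-t_0)^2,\qquad \phi_\tau=e^{\tau\Psi}\theta\phi .
\]
Near the support of $\theta\phi$, the function $e^{\tau\Psi}$ agrees with a real function in $C_c^\infty(\R\times\T)$. Thus $\phi_\tau\in\cH$ and
\[
L_\tau\phi_\tau=\lambda\cM\phi_\tau+i\tau(\partial_t\Psi)\phi_\tau+ie^{\tau\Psi}\theta'\phi .
\]
We have $\Psi\le0$ on the support of $\theta'\phi$. Lemmas \ref{carl} and \ref{pot} give
\[
\|\phi_\tau\|_\tau\le C(\tau^{-1/20}+\tau^{-2})\|\phi_\tau\|_\tau+C\|\theta'\phi\|_{L^2L^2}.
\]
So $e^{\tau\Psi}\theta\phi$ stays bounded in $L^2$ as $\tau\to\infty$, and $\theta\phi=0$ wherever $\Psi>0$. Hence $\phi=0$ for all $x$ and all $t$ near $t_0$. Since $t_0$ is arbitrary, the proof is complete. \qed

\section{From controls to transition laws}\label{s6}

Fix $M$ so large that the event $\Omega_M=\{\|z\|_{\cZ([0,T])}\le M\}$ has probability at least $3/4$ for all $T\le1$. We take $T=T(M)\le1$ small enough for the following to hold. Proposition \ref{lwp} applies whenever $u_0\in K_M$ and $\|z\|_\cZ\le2M$, and the resulting solutions $v(u_0,W)$ satisfy the smallness condition on $T$ in Proposition \ref{ift}. Constants may now depend on $M$.

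\subsection{Smooth perturbations}
The control of Proposition \ref{ift} depends on the future of the noise, so Girsanov's theorem does not apply. We use the following simple version of Ramer's theorem \cite{Ramer}. Put $\rho'=\rho-2\sigma>1/2$.

\begin{lemma}\label{ramer}
Let $W\mapsto f(W)\in X^{\rho'}$ be measurable, with
\[
\|f(W)\|_{X^{\rho'}}\le L,\qquad \|f(W+\cI\eta)-f(W)\|_{X^{\rho'}}\le L\|\eta\|_{L^2L^2}
\]
for all $W$ and $\eta$. If $L$ is small, then
\[
\|\operatorname{Law}(W+\cI\eta_{f(W)})-\operatorname{Law}(W)\|_\TV\le CL .
\]
\end{lemma}

\begin{proof}
Let $H$ be the real Hilbert space $L^2((0,T)\times\T)$, with its norm multiplied by $\sqrt2$. Let $(e_i)$ be an orthonormal basis. Then $W=\sum_i\xi_i\cI e_i$, with independent standard Gaussians $\xi_i$.

Define $f^n(\xi_1,\dots,\xi_n)$ by integrating $f$ over the other variables. Let $\zeta^n:\R^n\to\R^n$ consist of the first $n$ coordinates of $\eta_{f^n}$. Each scalar $f^n_k(t)$ is Lipschitz on $\R^n$ with constant $CL\langle k\rangle^{-\rho'}$. The map $f\mapsto\eta_f$ is bounded from $\ell^2L^2$ to $H$. Hence $|\zeta^n|\le CL$ and, almost everywhere,
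\[
\|D\zeta^n\|_{HS}^2\le C\sum_k\int_0^T|\nabla f_k^n(t)|^2dt\le CL^2\le\tfrac14 .
\]
So $x\mapsto x+\zeta^n(x)$ is a bi-Lipschitz bijection. Change variables and integrate by parts in the Gaussian integral. The relative entropy of the image of the Gaussian measure, with respect to that measure, equals
\[
\EE\big[\tfrac12|\zeta^n|^2+\operatorname{tr}D\zeta^n-\log\det(1+D\zeta^n)\big]\le\EE\big[\tfrac12|\zeta^n|^2+\|D\zeta^n\|_{HS}^2\big]\le CL^2 .
\]
Pinsker's inequality gives the asserted bound for the shift $\sum_{i\le n}\zeta_i^ne_i$. By martingale convergence, these shifts tend to $\eta_f$ in probability. Finally, total variation is lower semicontinuous under weak convergence.
\end{proof}

\begin{proposition}\label{overlap1}
For every $M$ there are $\epsilon,c>0$ such that
\[
\|P_1(u_0,\cdot)-P_1(u_0+h,\cdot)\|_\TV\le1-c\qquad\text{if }u_0\in K_M,\ \|h\|_{Y^\rho}\le\epsilon .
\]
\end{proposition}

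\begin{proof}
The distance does not increase with time, so it suffices to bound it at time $T$. By compactness, it also suffices to treat $u_0$ in a neighborhood of a given $u_*\in K_M$.

Consider the law of $v(u_*,W)$ on the event $\Omega_M$. It is a nonzero measure on the separable space $X^{-\sigma}$, and by Lemma \ref{nonvan} it is carried by paths that satisfy \eqref{N}. Choose such a path $v^0$ in its support. Let $r$ and $f(v,h)$ be given by Proposition \ref{ift}, and set
\[
G(u_0)=\Omega_M\cap\{\|v(u_0,W)-v^0\|_{X^{-\sigma}}<r/2\}.
\]
This event has positive probability for $u_0=u_*$. By \eqref{lip} and Fatou's lemma, $\PP(G(u_0))\ge2c>0$ for $u_0\in K_M$ near $u_*$.

Let $\vartheta$ be a Lipschitz function, equal to $1$ on $[0,1]$ and to $0$ on $[3/2,\infty]$. With $v=v(u_0,W)$, set
\[
f(W)=\vartheta\big(\|z\|_\cZ/M\big)\,\vartheta\big(2\|v-v^0\|_{X^{-\sigma}}/r\big)\,f(v,h),
\]
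where the product is zero if one of the cutoffs vanishes. Replacing $W$ by $W+\cI\eta$ changes $z$ by at most $C\|\eta\|_{L^2L^2}$, both in $\cZ$ and in $X^{-\sigma/2}$. So, by \eqref{lip} and \eqref{fest}, Lemma \ref{ramer} applies with $L=C\|h\|_{Y^\rho}$.

On $G(u_0)$, the solution from $u_0+h$ driven by $W+\cI\eta_{f(W)}$ equals, at time $T$, the solution from $u_0$ driven by $W$. Therefore
\[
\|P_T(u_0,\cdot)-P_T(u_0+h,\cdot)\|_\TV\le1-2c+C\|h\|_{Y^\rho}.
\]
It remains to take $\epsilon$ small.
\end{proof}

\subsection{Square summable perturbations}
To obtain convergence in total variation, we need perturbations that are not smooth. An adapted control first makes the difference smooth. The mode $k$ is corrected in a time proportional to $\langle u_{0,k}\rangle^{-2}$, the time scale of its resonant rotation.

\begin{proposition}\label{overlap2}
For every $M$ there are $\epsilon,c>0$ such that
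\[
\|P_2(u_0,\cdot)-P_2(u_0+h,\cdot)\|_\TV\le1-c\qquad\text{if }u_0\in K_M,\ \sum_k\langle u_{0,k}\rangle^2|h_k|^2\le\epsilon^2 .
\]
\end{proposition}

\begin{proof}
Steps 1 and 2 take place on $\Omega_M$, with $v=v(u_0,W)$. We decrease $T(M)$ if necessary. The constants $C$ do not depend on $\epsilon$.

\smallskip
\noindent\textit{Step 1. Regularizing the difference.} On $[0,T/2]$ take
\[
t_k=\tfrac T2\langle u_{0,k}\rangle^{-2},\qquad g_k=-h_kt_k^{-1}\mathbf 1_{[0,t_k]},\qquad \delta^0=h+\cI g .
\]
Then $\delta^0_k=h_k(1-t/t_k)_+$, so $\|\delta_k^0\|_\A\le C|h_k|$. Also $\|g_k\|_{H^b}\le C\Lambda_k^2|h_k|$. With $\delta=\delta^0+\delta^1$, equation \eqref{diff} becomes
\begin{equation}\label{d1}
\delta^1=\cI\big(\cB(v+\delta)-\cB(v)+\gamma^{-1}\cD g\big).
\end{equation}
By Lemma \ref{smooth}, it is solved by contraction in the unit ball of $\ell^2\A$, and
\[
\|\langle k\rangle^{1/3}\delta^1\|_{\ell^2\A}\le C\epsilon .
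\]
Since $\delta^0(T/2)=0$, the state $h'=\delta(T/2)$ satisfies $\|\langle k\rangle^{1/3}h'\|_{\ell^2}\le C\epsilon$.

On $[T/2,T]$, repeat the construction with $g=-2h'/T$ and $\delta^0=(2-2t/T)h'$. Now the whole of $\delta$ satisfies $\|\langle k\rangle^{1/3}\delta\|_{\ell^2\A}\le C\epsilon$. In particular $\delta$ and $g$ are $O(\epsilon)$ in $X^{1/3}$. By \eqref{d1} and Lemma \ref{smooth}(iii), $\delta^1$ is $O(\epsilon)$ in $X^{2/3}$. Since $\delta^0(T)=0$,
\begin{equation}\label{end}
\|\delta(T)\|_{Y^\rho}\le C\epsilon .
\end{equation}

\smallskip
\noindent\textit{Step 2. The cost.} The function \eqref{feed} satisfies $|f_k|\le|g_k|+C\langle v_k\rangle^2|\delta_k|$. We have $|v_k|\le C\Lambda_k$, and this logarithmic factor is absorbed by every part of $\delta$ except the first $\delta^0$. Since $\sum_k|h_k|^2/t_k\le C\epsilon^2$, we get
\[
\|f\|_{\ell^2L^2}^2\le C\epsilon^2+C\sum_k|h_k|^2\int_0^{t_k}\langle v_k\rangle^4\,dt .
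\]
By Proposition \ref{lwp} and Lemma \ref{ode}, $|v_k-Z_k|\le C$, where $Z_k=\cS(u_{0,k}+z_k)$. The process $Z_k$ solves
\[
dZ=(-\gamma+i\lambda|Z|^2)Z\,dt+dz_k .
\]
The cubic term disappears from Itô's formula for $|Z|^4$, so $\EE|Z_k(t)|^4\le C\langle u_{0,k}\rangle^4$ for $t\le1$. Consequently
\begin{equation}\label{cost}
\EE\big[\mathbf 1_{\Omega_M}\|f\|_{\ell^2L^2}^2\big]\le C\epsilon^2+C\sum_k|h_k|^2t_k\langle u_{0,k}\rangle^4\le C\epsilon^2 .
\end{equation}

\smallskip
\noindent\textit{Step 3. Coupling.} The construction of Step 1 works on any $[0,t]\subset[0,T]$ on which $\|z\|_{\cZ([0,t])}\le M$. By uniqueness, it uses only $W|_{[0,t]}$. Set $f=0$ once this norm exceeds $M$, or once $\int_0^t\|f\|_{\ell^2}^2$ reaches $\epsilon$. We obtain an adapted control $\eta=\eta_f$ with $\|\eta\|^2_{L^2L^2}\le C\epsilon$.

Let $U$ be the state at time $T$ from $u_0$ with noise $W$. Let $U'$ be the state at time $T$ from $u_0+h$ with noise $W+\cI\eta$. By Girsanov's theorem and Pinsker's inequality,
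\[
\|\operatorname{Law}(U')-P_T(u_0+h,\cdot)\|_\TV\le C\sqrt\epsilon .
\]
By \eqref{cost}, with probability at least $3/4-C\epsilon\ge1/2$ the event $\Omega_M$ occurs and the control is not stopped. In that case $U\in K_{M'}$ with $M'=CM$, and $\|U'-U\|_{Y^\rho}\le C\epsilon$ by \eqref{end}.

Let $c'$ be the constant of Proposition \ref{overlap1} for $M'$. For small $\epsilon$, the Markov property gives
\[
\|P_{T+1}(u_0,\cdot)-P_{T+1}(u_0+h,\cdot)\|_\TV\le1-c'/2+C\sqrt\epsilon\le1-c'/4 .
\]
The same bound holds at the later time $2$.
\end{proof}

\section{Return to equilibrium: global result}\label{s7}

\subsection{Proof of Theorem \ref{main}}
Put $Q=P_2$. For a real Borel function $F$ with $|F|\le1$, let
\[
V_F=Q(F^2)-(QF)^2,\qquad D(F)=\int V_F\,d\mu=\|F\|_{L^2(\mu)}^2-\|QF\|_{L^2(\mu)}^2 .
\]
The last equality uses the invariance of $\mu$. The quantity $D(F)$ plays the role that the dissipated mass plays in \cite{CC}. The counterpart of the observability inequality is the following statement.

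\medskip
\noindent\textit{For every $\theta>0$ there is $\theta'>0$ such that}
\begin{equation}\label{obs}
|F|\le1,\quad D(F)\le\theta'\qquad\Longrightarrow\qquad\Var_\mu(QF)\le\theta .
\end{equation}

\medskip
Assume this for the moment. The sum $\sum_{n\ge0}D(Q^nF)$ telescopes and is at most $1$. So $D(Q^nF)\le\theta'$ for some $n\le1/\theta'$. The variance of $P_tF$ does not increase with $t$. Hence $\Var_\mu(P_tF)\le\theta$ for all $t\ge2+2/\theta'$, uniformly in $F$. This is \eqref{mix}.

Now let $u_0$ have law $\varrho\,\mu$. Global existence follows from Theorem \ref{gwp}. If $\varrho\in L^2(\mu)$, then
\[
\Big|\EE F(u(t))-\int F\,d\mu\Big|\le\|\varrho\|_{L^2(\mu)}\Big\|P_tF-\int F\,d\mu\Big\|_{L^2(\mu)},
\]
and \eqref{mix} gives convergence in total variation. A general density is a limit in $L^1(\mu)$ of bounded ones, and $P_t$ does not increase total variation. \qed

\subsection{Proof of the observability property}
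For $\zeta\in\mathbb C$ let $\Upsilon(\zeta)=\langle\zeta\rangle\zeta$. Then $\|D\Upsilon(\zeta)\|\le2\langle\zeta\rangle$. Pairing $\Upsilon(\zeta)-\Upsilon(\zeta')$ with $\zeta-\zeta'$ shows that $|\Upsilon(\zeta)-\Upsilon(\zeta')|\ge\frac12\langle\zeta\rangle|\zeta-\zeta'|$. Define
\[
d(u,u')^2=\sum_k|\Upsilon(u_k)-\Upsilon(u_k')|^2\in[0,\infty].
\]
By Proposition \ref{overlap2}, for each $M$ there are $\epsilon,c>0$ such that
\begin{equation}\label{ov}
\|Q(u,\cdot)-Q(u',\cdot)\|_\TV\le1-c\qquad\text{if }u,u'\in K_M,\ d(u,u')\le\epsilon .
\end{equation}
Let $\mu_M$ be $\mu$ conditioned on $K_M$, for $M\ge1$. It is a product of Gaussian measures restricted to discs.

\begin{lemma}\label{iso}
If $E,E'\subset K_M$ are Borel sets and $d>\epsilon$ on $E\times E'$, then
\[
\mu_M(E)\,\mu_M(E')\le C\epsilon^{-2}\big(1-\mu_M(E)-\mu_M(E')\big),
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
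Let $\nu$ be the Gaussian measure conditioned on a centered disc of radius at least $1$. We first show that
\begin{equation}\label{wp}
\Var_\nu(F)\le C\int\langle\zeta\rangle^{-2}|\nabla F|^2\,d\nu
\end{equation}
for Lipschitz $F$. The vector field $\Xi=\langle\zeta\rangle^{-2}e^{-|\zeta|^2}\zeta$ points out of the disc, and
\[
-\operatorname{div}\Xi=\big(2|\zeta|^2\langle\zeta\rangle^{-2}-2\langle\zeta\rangle^{-4}\big)e^{-|\zeta|^2}\ge\big(\tfrac12-\tfrac52\mathbf 1_{|\zeta|<1}\big)e^{-|\zeta|^2}.
\]
Multiply by $F^2$ and integrate by parts. The boundary term has the favorable sign, so
\[
\tfrac12\int F^2d\nu\le\tfrac52\int_{|\zeta|<1}F^2d\nu+2\int|F|\,\langle\zeta\rangle^{-1}|\nabla F|\,d\nu .
\]
We may subtract from $F$ its mean over the unit disc. The usual Poincar\'e inequality on that disc and the Cauchy--Schwarz inequality then give \eqref{wp}.

By inner regularity we may assume that $E$ and $E'$ are compact and nonempty. Let $d_n$ be defined like $d$, using only $|k|\le n$. These functions are continuous and increase to $d$. So $d_n>\epsilon$ on $E\times E'$ for some $n$.

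The function $F=\min(1,d_n(\cdot,E)/\epsilon)$ depends on finitely many modes. It equals $0$ on $E$ and $1$ on $E'$. Almost everywhere,
\[
\sum_k\langle u_k\rangle^{-2}|\nabla_kF|^2\le4\epsilon^{-2}\mathbf 1_{0<F<1}.
\]
Since the variance is subadditive on product spaces, \eqref{wp} gives
\[
\mu_M(E)\mu_M(E')\le\Var_{\mu_M}(F)\le C\epsilon^{-2}\mu_M(0<F<1). \qedhere
\]
\end{proof}

Suppose that \eqref{obs} fails. Then there are $\theta>0$ and functions $|F_n|\le1$ such that $D(F_n)\to0$ and $\Var_\mu(G_n)>\theta$, where $G_n=QF_n$. Let $m_n$ be the mean of $G_n$. Since $|G_n-m_n|\le2$, the positive and negative parts of $G_n-m_n$ both have integral at least $\theta/4$. Hence
\[
\mu(G_n\le m_n)\ge\theta/16,\qquad \mu(G_n\ge m_n+\theta/8)\ge\theta/16 .
\]
Fix $M$ with $\mu(K_M)\ge1-\theta/64$, and take $\epsilon,c$ from \eqref{ov}.

If $u,u'\in K_M$ and $d(u,u')\le\epsilon$, then $Q(u,\cdot)$ and $Q(u',\cdot)$ both dominate a measure $\pi$ of mass $c$. The triangle inequality in $L^2(\pi)$ gives
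\begin{equation}\label{osc}
\sqrt c\,|G_n(u)-G_n(u')|\le V_{F_n}(u)^{1/2}+V_{F_n}(u')^{1/2}.
\end{equation}

Let $J$ be a large integer, and divide $[m_n,m_n+\theta/8]$ into $J$ equal intervals. One of them, $(\alpha_n,\beta_n)$, satisfies $\mu(\alpha_n<G_n<\beta_n)\le1/J$. Define
\begin{gather*}
S_n=K_M\cap\{V_{F_n}^{1/2}\le\sqrt c\,\theta/(20J)\},\\
E_n=S_n\cap\{G_n\le\alpha_n\},\qquad E_n'=S_n\cap\{G_n\ge\beta_n\}.
\end{gather*}
Since $\beta_n-\alpha_n=\theta/(8J)$, inequality \eqref{osc} shows that $d>\epsilon$ on $E_n\times E_n'$. Since $D(F_n)\to0$, we have $\mu(K_M\setminus S_n)\to0$. So, for large $n$,
\[
\mu_M(E_n),\ \mu_M(E_n')\ge\theta/32,\qquad 1-\mu_M(E_n)-\mu_M(E_n')\le3/J .
\]
Lemma \ref{iso} gives $(\theta/32)^2\le3C\epsilon^{-2}/J$. The number $\epsilon$ does not depend on $J$, so this is false for large $J$. This proves \eqref{obs} and completes the proof of Theorem \ref{main}. \qed

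\begin{thebibliography}{99}
\bibitem{Aida} Aida, S. (1998). Uniform positivity improving property, Sobolev inequalities, and spectral gaps. \textit{J. Funct. Anal.} 158:152--185.

\bibitem{BLR} Bardos, C., Lebeau, G., Rauch, J. (1992). Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \textit{SIAM J. Control Optim.} 30:1024--1065.

\bibitem{Bourgain} Bourgain, J. (1994). Periodic nonlinear Schr\"odinger equation and invariant measures. \textit{Comm. Math. Phys.} 166:1--26.

\bibitem{CC} Capistrano-Filho, R. A., Cavalcante, M. (2018). Stabilization and control for the biharmonic Schr\"odinger equation. arXiv:1807.05264.

\bibitem{CFL} Carlen, E., Fr\"ohlich, J., Lebowitz, J. (2016). Exponential relaxation to equilibrium for a one-dimensional focusing non-linear Schr\"odinger equation with noise. \textit{Comm. Math. Phys.} 342:303--332.

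\bibitem{CXZZ} Chen, Y., Xiang, S., Zhang, Z., Zhao, J.-C. (2025). Exponential mixing for the randomly forced NLS equation. arXiv:2506.10318.

\bibitem{CXZZ2} Chen, Y., Xiang, S., Zhang, Z., Zhao, J.-C. (2026). Exponential mixing for Korteweg--de Vries equation with localized noise. arXiv:2608.01863.

\bibitem{DO} Debussche, A., Odasso, C. (2005). Ergodicity for a weakly damped stochastic non-linear Schr\"odinger equation. \textit{J. Evol. Equ.} 5:317--356.

\bibitem{DGL} Dehman, B., G\'erard, P., Lebeau, G. (2006). Stabilization and control for the nonlinear Schr\"odinger equation on a compact surface. \textit{Math. Z.} 254:729--749.

\bibitem{EPR} Eckmann, J.-P., Pillet, C.-A., Rey-Bellet, L. (1999). Non-equilibrium statistical mechanics of anharmonic chains coupled to two heat baths at different temperatures. \textit{Comm. Math. Phys.} 201:657--697.

\bibitem{HT} Haberman, B., Tataru, D. (2013). Uniqueness in Calder\'on's problem with Lipschitz conductivities. \textit{Duke Math. J.} 162:497--516.

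\bibitem{JP} Jak\v si\'c, V., Pillet, C.-A. (1998). Ergodic properties of classical dissipative systems I. \textit{Acta Math.} 181:245--282.

\bibitem{Karpman} Karpman, V. I. (1996). Stabilization of soliton instabilities by higher-order dispersion: fourth order nonlinear Schr\"odinger-type equations. \textit{Phys. Rev. E} 53:1336--1339.

\bibitem{Laurent} Laurent, C. (2010). Global controllability and stabilization for the nonlinear Schr\"odinger equation on an interval. \textit{ESAIM Control Optim. Calc. Var.} 16:356--379.

\bibitem{LMW} Lebowitz, J., Mounaix, P., Wang, W.-M. (2013). Approach to equilibrium for the stochastic NLS. \textit{Comm. Math. Phys.} 321:69--84.

\bibitem{Loyola} Loyola, C. (2025). Unique continuation and stabilization for nonlinear Schr\"odinger equations under the Geometric Control Condition. arXiv:2510.14632.

\bibitem{NX} Niu, J., Xiang, S. (2026). Small-time global controllability of NLS on torus with localized internal control. arXiv:2612.33071.

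\bibitem{OTW} Oh, T., Tzvetkov, N., Wang, Y. (2020). Solving the 4NLS with white noise initial data. \textit{Forum Math. Sigma} 8:e48.

\bibitem{OhWang} Oh, T., Wang, Y. (2018). Global well-posedness of the periodic cubic fourth order NLS in negative Sobolev spaces. \textit{Forum Math. Sigma} 6:e5.

\bibitem{Ramer} Ramer, R. (1974). On nonlinear transformations of Gaussian measures. \textit{J. Funct. Anal.} 15:166--187.

\bibitem{RW} R\"ockner, M., Wang, F.-Y. (2001). Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \textit{J. Funct. Anal.} 185:564--603.

\bibitem{Shirikyan} Shirikyan, A. (2015). Control and mixing for 2D Navier--Stokes equations with space-time localised noise. \textit{Ann. Sci. \'Ec. Norm. Sup\'er.} 48:253--280.

\bibitem{SZZ} Song, Y., Zheng, J., Zhou, R. (2025). Control and stabilization problem for a class of fourth-order nonlinear Schr\"odinger equation on boundaryless compact manifold. arXiv:2511.19890.

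\bibitem{TT} Takaoka, H., Tsutsumi, Y. (2004). Well-posedness of the Cauchy problem for the modified KdV equation with periodic boundary condition. \textit{Int. Math. Res. Not.} 2004(56):3009--3040.

\bibitem{Tao} Tao, T. (2006). \textit{Nonlinear Dispersive Equations: Local and Global Analysis}. CBMS Regional Conference Series in Mathematics 106. Providence, RI: American Mathematical Society.

\bibitem{Tolomeo} Tolomeo, L. (2020). Unique ergodicity for a class of stochastic hyperbolic equations with additive space-time white noise. \textit{Comm. Math. Phys.} 377:1311--1347.
\end{thebibliography}
\end{document}
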